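\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hl}{H_n^{\rm lab}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[AEP for unlabelled networked structures]{Asymptotic equipartition properties for unlabelled networked structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove an asymptotic equipartition property for the \emph{isomorphism class} of a randomly coloured random graph with finitely many colours. It holds whenever the connection probabilities have a common scale $a_n\to0$ with $n^2a_n\to\infty$. The earlier results known to us need average degree much larger than $\log n$. At bounded average degree we express the entropy through a multitype Galton--Watson tree. For connection probabilities $C(a,b)/n$ it equals $\gamma n\log n+\eta n+o(n)$ above the phase transition and $n^{\alpha+o(1)}$, with $0<\alpha<1$, below it. For irreducible critical $C$ it is asymptotic to an explicit multiple of $n/\sqrt{\log n}$, and we find the crossover function in a window of width $1/\sqrt{\log n}$.
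\end{abstract}
\maketitle

\section{Introduction}

The units of a stored network often carry serial numbers that have no meaning. What has to be transmitted is then only the \emph{structure}: the types of the units and the pattern of links, up to renumbering. The number of bits this takes is governed by an \emph{asymptotic equipartition property} (AEP), that is, a law of large numbers for minus the logarithm of the probability of the observed data.

Doku-Amponsah \cite{DA} proved an AEP for coloured random graphs with numbered vertices and connection probabilities of order $a_n$. His Theorem~2.2 assumes $a_nn\log n\to\infty$ and $\log a_n/\log n\to-1$. His Theorem~2.3 treats $a_n=1/(n\log n)$, where the cost is linear in $n$.

Later work has followed two lines. The first keeps the vertices labelled. It includes entropies of sparse graphs \cite{AR,BC}, universal codes \cite{BWWW,DAn} and a lossy AEP \cite{DA2}. The second discards the labels. Choi and Szpankowski \cite{CS} found the entropy of the structure of $G(n,p)$, and proved its AEP, when $\min(p,1-p)\gg n^{-1}\log n$. Han et al.\ \cite{Han} extended this to block models under the same kind of condition. There are related results for preferential attachment and small-world graphs \cite{LMS,KLPS}. These results on structures rely on the graph having no symmetries with high probability. That fails at bounded average degree in the present model. The gap between labelled and unlabelled entropy in sparse networks is the subject of Paton et al.\ \cite{Pat}, whose main results concern geometric graphs.

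In this paper we prove the AEP for the structure of a coloured random graph at every scale $n^{-2}\ll a_n\ll1$, and we compute the entropy. This range contains that of \cite{DA}. The answer can be very different from the labelled one. For example, the structure of $G(n,1/(n\log n))$ costs only $\exp(\Theta(\log n/\log\log n))$ bits. The labelled entropy does not notice the birth of the giant component, whereas the structural entropy changes its order of magnitude there. We do not revisit the theorem of \cite{DA} on planar trees, and we make no claim about efficient algorithms.

Several ingredients come from earlier work. Identity \eqref{eq:basic} below is the starting point of \cite{CS}. The branching process approximation is standard \cite{BJR}. We follow Olsson and Wagner \cite{OW} in comparing branches of a tree up to a fixed depth, and in using a product formula for trees weighted by a power of their number of automorphisms. Comparing component counts with independent Poisson variables is classical \cite{ABT}. A cut at trees of logarithmic size also produces the order $n/\sqrt{\log n}$ in the common subexpression problem \cite{FSS}. The symmetries of the 2-core of $G(n,p)$ are described in \cite{LM,VZ}; a local bound will be enough here.

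\subsection{The networked model}
Let $\mu$ be a probability measure on a finite set $\cX$ of colours, and let $p_n:\cX\times\cX\to[0,1]$ be symmetric. The coloured random graph $X$ has vertices $1,\dots,n$ with independent colours $X(v)$ of law $\mu$. Given the colours, each pair $uv$ is an edge independently with probability $p_n(X(u),X(v))$. We assume throughout that
\begin{equation}\label{eq:ass}
\min_a\mu(a)>0,\qquad a_n\to0,\qquad n^2a_n\to\infty,\qquad a_n^{-1}p_n\to C\not\equiv0,
\end{equation}
where $C:\cX\times\cX\to[0,\infty)$. Put $d_n=na_n$ and $K_n=np_n$. We call $C$ \emph{irreducible} if the graph on $\cX$ formed by the pairs with $C(a,b)>0$ is connected.

Logarithms are natural. Isomorphisms preserve colours, and also roots when there are roots. Write $P_n(x)=\prob\{X=x\}$ and $\Hl=-\E\log P_n(X)$. The \emph{structure} of $x$ is its isomorphism class. It consists of $n!/|\Aut x|$ equally likely graphs. So minus the logarithm of the probability of the observed structure is
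\begin{equation}\label{eq:basic}
I_n=-\log P_n(X)-\log n!+\log|\Aut X|.
\end{equation}
The \emph{structural entropy} is $H_n=\E I_n$.

\subsection{The associated hierarchical model}
For a symmetric kernel $K:\cX\times\cX\to[0,\infty)$ let
\[
M(a,b)=K(a,b)\mu(b),\qquad D(a)=\sum_bM(a,b).
\]
The matrix $M$ is self-adjoint on $L^2(\mu)$, and $r(K)$ denotes its largest eigenvalue. Let $T^a$ be the Galton--Watson tree with root colour $a$ in which a vertex of colour $a'$ has independent Poisson$(M(a',b))$ numbers of children of the colours $b$. Let $T$ be this tree with root colour drawn from $\mu$. Put $\rho(a)=\prob\{|T^a|=\infty\}$, where $|\cdot|$ counts vertices. It is standard that $\rho=1-e^{-M\rho}$, that $\rho$ increases with $K$, and that $\rho\not\equiv0$ if and only if $r(K)>1$; see \cite{BJR}.

The letter $\tau$ denotes an isomorphism type of finite rooted coloured trees. If its root has colour $b$, put
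\[
w(\tau)=\prob\{T^b\cong\tau\},\qquad m_a(\tau)=M(a,b)w(\tau).
\]
The numbers of root branches of $T^a$ of the various types $\tau$ are independent Poisson$(m_a(\tau))$ variables. They are independent of the number of infinite root branches.

The letter $t$ denotes an isomorphism type of finite connected coloured graphs, and $\cT$ is the set of those types that are trees. With $t(v)$ the colour of $v$, put
\begin{equation}\label{eq:q}
q(t)=\frac1{|\Aut t|}\prod_{v\in t}\mu(t(v))e^{-D(t(v))}\prod_{uv\in E(t)}K(t(u),t(v)).
\end{equation}

Section~2 states the results. Section~3 first collects some lemmas, then treats automorphisms, the subcritical case and the near-critical case, and finally derives the theorems. The words subcritical, critical and supercritical always refer to $r(K)$.

\section{Statement of main results}

\subsection{Asymptotic equipartition properties}

\begin{theorem}\label{thm:aep}
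Assume \eqref{eq:ass}.
\begin{itemize}
\item[(i)] $-\log P_n(X)/\Hl\to1$ in $L^2$, and
\[
\Hl=-n\sum_a\mu(a)\log\mu(a)+\big(\tfrac12+o(1)\big)\,n^2a_n\log\frac1{a_n}\sum_{a,b}\mu(a)C(a,b)\mu(b).
\]
\item[(ii)] $H_n\to\infty$ and $I_n/H_n\to1$ in $L^1$. If $d_n\to\infty$, then $H_n\sim\Hl$.
\end{itemize}
\end{theorem}

Part (i) is elementary. We record it because it contains Theorems~2.2 and~2.3 of \cite{DA} for $C\not\equiv0$. The substance is in part (ii). By the usual typical-set argument it shows that, for each fixed error probability in $(0,1)$, the shortest fixed-length code for the structure has $(1+o(1))H_n/\log2$ bits.

To give the value of $H_n$, let $N$ be Poisson with mean $\lambda$. Write $\psi(\lambda)=\E\log N!$, and let
\[
\varphi(\lambda)=\lambda-\lambda\log\lambda+\psi(\lambda)
\]
be the entropy of $N$. For a kernel $K$ define, with $0\log0=0$,
\begin{align*}
s(a)&=\sum_\tau\psi(m_a(\tau)),\qquad
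\varpi(a,b)=\mu(a)K(a,b)\mu(b)\big[1-(1-\rho(a))(1-\rho(b))\big],\\
\gamma&=\tfrac12\sum_{a,b}\varpi(a,b)-\sum_a\mu(a)\rho(a),\\
\eta&=\sum_a\mu(a)\rho(a)\big[1-\log\mu(a)+s(a)+\tfrac12M\rho(a)\big]-\tfrac12\sum_{a,b}\varpi(a,b)\log K(a,b).
\end{align*}
Both $\gamma$ and $\eta$ vanish when $r(K)\le1$.

\begin{theorem}\label{thm:formula}
Assume \eqref{eq:ass} with $d_n$ bounded. With $\gamma,\eta,q$ evaluated at $K_n$, put
\[
A_n=\gamma\,n\log n+\eta\,n+\sum_{t\in\cT}\varphi(nq(t))-\tfrac12\log n .
\]
Then $H_n=A_n+O(n/\log n)$. If $C$ is irreducible, or if $r(K_n)$ stays away from $1$, then also $H_n\sim A_n$, and so $I_n/A_n\to1$ in $L^1$.
\end{theorem}

\subsection{The phase transition of the entropy}

\begin{theorem}\label{thm:phases}
Assume \eqref{eq:ass} with $p_n=a_nC$, and evaluate $\gamma,\eta,w$ at the kernel $C$.
\begin{itemize}
\item[(i)] If $a_n=1/n$ and $r(C)>1$, then $\gamma>0$ and $\E|I_n-\gamma n\log n-\eta n|=o(n)$.
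\item[(ii)] If $a_n=1/n$ and $r(C)<1$, then $H_n=n^{\alpha+o(1)}$, where
\[
\alpha=\inf\Big\{x>0:\sum_\tau w(\tau)^x<\infty\Big\}\in(0,1).
\]
\item[(iii)] If $d_n\to0$ and $\log(1/d_n)=o(\log n/\log\log n)$, then
\[
\log H_n\sim\frac{\log\Gamma\,\log n}{\log(1/d_n)},\qquad
\Gamma=\limsup_{k\to\infty}\#\{\tau:|\tau|=k,\ w(\tau)>0\}^{1/k}\in(1,\infty).
\]
\end{itemize}
\end{theorem}

Now let $C$ be irreducible with $r(C)=1$, and evaluate $M,D,s$ at $C$. Let $f>0$ satisfy $Mf=f$ and $\sum_a\mu(a)f(a)^2=1$. Put $f_j=\sum_a\mu(a)f(a)^j$ for $j=1,3$, and
\[
h(a)=D(a)+s(a)-\sum_bM(a,b)\log M(a,b),\qquad h=\frac1{f_1}\sum_a\mu(a)f(a)h(a).
\]

\begin{theorem}\label{thm:window}
Suppose $np_n\to C$, where $C$ is irreducible and $r(C)=1$. Put $\eps_n=r(K_n)-1$, and suppose that $\eps_n\sqrt{\log n}$ is bounded below. Then $h>0$ and, with $Z$ standard normal,
\begin{equation}\label{eq:window}
H_n\sim\frac{2\,n\log n}{3f_3^2}\;\E\bigg[\Big(\eps_n+Z\sqrt{\frac{f_1f_3h}{\log n}}\Big)_+^3\bigg].
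\end{equation}
\end{theorem}

{\bf Erd\H os--R\'enyi graphs.} With one colour, $f_1=f_3=1$ and $h=1+s$. Here $s=0.0522901\ldots$ is the mean constant for the logarithm of the number of automorphisms of a uniform labelled tree \cite[Theorem~2]{OW}. Thus for $G(n,1/n)$,
\[
H_n\sim\tfrac23\sqrt{2/\pi}\;h^{3/2}\frac n{\sqrt{\log n}}=(0.574\ldots)\frac n{\sqrt{\log n}},
\qquad\text{while}\qquad \Hl\sim\tfrac12n\log n .
\]
In Theorem~\ref{thm:phases}(iii), $\Gamma=2.955\ldots$ is then Otter's constant \cite{Ot}.

{\bf Metabolic network.} As in \cite{DA}, take two equally likely colours, substrates and products. Suppose that only units of different colours are linked, each pair with probability $c/n$. The labelled entropy is asymptotic to $(c/4)n\log n$ for every $c>0$. The structural entropy is $n^{\alpha+o(1)}$ for $c<2$ and of order $n/\sqrt{\log n}$ for $c=2$. For $c>2$ it is asymptotic to $[\frac c4\rho(2-\rho)-\rho]\,n\log n$, where $\rho=1-e^{-c\rho/2}>0$.

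\section{Proof of main results}

We take $n$ large and write $\ell=\log n$, $d=d_n$. Unless stated otherwise, the kernel is $K=K_n$. The constants in $O(\cdot)$ and $\lesssim$, and the small constants $c>0$, do not depend on $n$ or on the summation variables.

\subsection{Preliminary lemmas}
Let $\pi_\lambda(j)=e^{-\lambda}\lambda^j/j!$. For $\lambda\le1$ we have $\varphi(\lambda)\asymp\lambda\log(e/\lambda)$. For $\lambda\ge1$, Stirling's formula gives
\begin{equation}\label{eq:stirling}
\max_j\pi_\lambda(j)\lesssim\lambda^{-1/2},\qquad
-\log\pi_\lambda(j)=\tfrac12\log\lambda+O\big(1+(j-\lambda)^2/\lambda\big),
\end{equation}
and so $\varphi(\lambda)=\frac12\log\lambda+O(1)$. In particular, uniformly in $\lambda>0$ and $0<\theta\le1/4$,
\begin{equation}\label{eq:phi}
\min(1,\lambda)\lesssim\varphi(\lambda)\lesssim\theta^{-1}\lambda^{1-\theta}.
\end{equation}

\begin{lemma}\label{lem:poisson}
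Let $N$ be Poisson$(\lambda)$ and $J=-\log\pi_\lambda(N)-\varphi(\lambda)$. For $0<\theta\le1/4$ and $|y|\le\theta/2$,
\[
\log\E e^{yJ}\lesssim(y/\theta)^2\min(1,\lambda)^{1-\theta}.
\]
\end{lemma}

\begin{proof}
Since $\E J=0$ and $x^2e^{x/2}\lesssim e^x-1$ for $x\ge0$, we have $\E e^{yJ}-1\lesssim(y/\theta)^2(\E e^{\theta|J|}-1)$. For $\lambda\le1$,
\[
\E e^{\theta|J|}\le e^{\theta\varphi(\lambda)}\sum_j\pi_\lambda(j)^{1-\theta}\le1+O(\lambda^{1-\theta}).
\]
For $\lambda\ge1$, \eqref{eq:stirling} gives $\E e^{\theta|J|}\lesssim\lambda^{-\theta/2}\sum_j\pi_\lambda(j)^{1-\theta}$. By H\"older's inequality with the weights $\omega_j=1+(j-\lambda)^2/\lambda$, the last sum is at most $(\sum_j\pi_\lambda(j)\omega_j)^{1-\theta}(\sum_j1/\omega_j)^\theta\lesssim\lambda^{\theta/2}$.
\end{proof}

\begin{lemma}\label{lem:var}
Theorem~\ref{thm:aep}(i) holds. If $d$ is bounded, then $\Var I_n=O(n\ell^2)$.
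\end{lemma}

\begin{proof}
Let $H(\mu)$ be the entropy of $\mu$ and $h_2$ the binary entropy function. Then
\begin{equation}\label{eq:lab}
\Hl=nH(\mu)+S_n,\qquad S_n=\binom n2\sum_{a,b}\mu(a)\mu(b)h_2(p_n(a,b)),
\end{equation}
which gives the stated expansion. Given the colours, $-\log P_n(X)$ is a sum of independent terms, with variance $O(n^2a_n\log^2a_n)=O(S_n^2/(n^2a_n))$. Its conditional mean is
\[
-\sum_v\log\mu(X(v))+\sum_{u<v}h_2(p_n(X(u),X(v))).
\]
The first sum has variance $O(nH(\mu))$. One colour changes the second by $O(S_n/n)$, so the second has variance $O(S_n^2/n)$ by the Efron--Stein inequality. Hence $\Var\log P_n(X)=o((\Hl)^2)$, and this variance is $O(n\ell^2)$ for bounded $d$.

Suppose two coloured graphs differ only in colours and edges inside a vertex set $U$. The pointwise stabilisers of $U$ in their automorphism groups coincide, so their values of $\log|\Aut|$ differ by at most $|U|\ell$. Build $X$ from the colours and independent uniform variables $\xi_{uv}$, with $uv$ an edge when $\xi_{uv}\le p_n(X(u),X(v))$. Let $d$ be bounded. Resampling $\xi_{uv}$ changes $X$ with probability $O(1/n)$, and then we take $U=\{u,v\}$. When $X(v)$ is resampled we take $U=\{v\}\cup\{u:\xi_{uv}\le\max p_n\}$, for which $\E|U|^2=O(1)$. The Efron--Stein inequality gives $\Var\log|\Aut X|=O(n\ell^2)$.
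\end{proof}

\emph{From here to the end of Subsection~\ref{sec:crit}, $d$ is bounded.}

If $\tau$ is the tree $t$ rooted at a vertex $v$ of colour $a$, then
\begin{equation}\label{eq:orbit}
\mu(a)w(\tau)=q(t)\cdot\#(\text{orbit of $v$ under }\Aut t).
\end{equation}
Thus for every nonnegative function $F$ of rooted trees,
\begin{equation}\label{eq:reroot}
\E[F(T);|T|<\infty]=\sum_{t\in\cT}q(t)\sum_{v\in t}F(t,v).
\end{equation}
In particular $Q_k:=\sum_{t\in\cT,|t|=k}q(t)=\prob\{|T|=k\}/k$. Fix $B\ge2$ such that, for all $k$, at most $B^k$ rooted coloured trees have at most $k$ vertices. Then
\begin{equation}\label{eq:qlogq}
\sum_{t\in\cT}q(t)\log\frac e{q(t)}\le\sum_kQ_k\log\frac{eB^k}{Q_k}=O(1).
\end{equation}
So the series in $A_n$ converges and is $O(n)$.

The \emph{rank} of a connected graph $t$ is $j=|E(t)|-|t|+1$. Put $\lambda_t=n^{1-j}q(t)$, and ignore types with $\lambda_t=0$. Let $N_t$ be the number of components of $X$ of type $t$. Put $L_0=\lfloor\ell/(4\log B)\rfloor$, so that at most $n^{1/4}$ trees have at most $L_0$ vertices. Splitting at $L_0$ gives the second of the bounds
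\begin{equation}\label{eq:split}
\sum_{t\in\cT,\,|t|>L}\lambda_t\le\frac nL,\qquad\sum_{t\in\cT}\min(\lambda_t,\ell^5)=O(n/\ell).
\end{equation}

\begin{lemma}\label{lem:counts}
Uniformly for $k=|t|\le n^{1/4}$,
\[
\E N_t=\lambda_t(1+O(k^2/n)),\qquad\E N_t(N_t-1)=\lambda_t^2(1+O(k^2/n)).
\]
There are at most $B^kk^{2j}$ types with $k$ vertices and rank $j$. The sum of their $\lambda_t$ is at most $nQ_k(k^2\max p_n)^j$.
\end{lemma}

\begin{proof}
There are $n(n-1)\cdots(n-k+1)/|\Aut t|$ placements of $t$. For each one, the absent internal edges contribute a factor $1+O(k^2/n)$. The absence of external edges contributes
\[
\Big(\sum_b\mu(b)\prod_{v\in t}\big(1-p_n(t(v),b)\big)\Big)^{n-k}=\exp\Big(-\sum_{v\in t}D(t(v))+O(k^2/n)\Big).
\]
This gives the mean. The same computation for two disjoint copies gives the factorial moment. The last two claims hold because a connected graph of rank $j$, labelled or not, is a spanning tree together with $j$ further edges.
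\end{proof}

We also need many different trees with $\lambda_t\ge1$. Put
\[
A_n'=\sum_{t\in\cT,\,|t|\ge2}\varphi(\lambda_t),\qquad k_0=\frac{\ell}{\log(2+1/d)}\ge1 .
\]
Single vertices have $\lambda_t\asymp n$. Hence
\begin{equation}\label{eq:Aprime}
A_n=A_n'+\tfrac12(|\cX|-1)\ell+O(1)\qquad\text{if }r(K)\le1.
\end{equation}

\begin{lemma}\label{lem:chain}
{\rm(a)} Let $C(a,b)>0$. Let $\cA$ be a set of rooted trees, each with root colour $a$ and at most $m$ vertices. For every $j\ge1$ there are at least $|\cA|^j/((m+2)j)^2$ trees $t$ with $|t|\ge2$ and
\[
q(t)\ge\big(cd^3\min_{\cA}w\big)^j/((m+2)j)^2,
\]
where $c$ does not depend on $\cA$.

{\rm(b)} $A_n'\to\infty$ and $A_n'\gtrsim e^{ck_0}$.

{\rm(c)} Suppose $K_n$ has a nonzero limit, for which $\sum_\tau w(\tau)^x=\infty$ with $x>0$. Then $A_n'\ge n^{x-o(1)}$.
\end{lemma}

\begin{proof}
(a) Take a path of $2j$ vertices coloured $b,a,b,a,\dots$. Join its $i$th vertex in an odd position to the root of a tree $\tau_i\in\cA$. The resulting tree $t$, together with the ordered pair of ends of the path, determines $(\tau_1,\dots,\tau_j)$. The stabiliser of the two ends has order $\prod_i|\Aut\tau_i|$ and index at most $|t|^2$. Both claims now follow from \eqref{eq:q}, since $|t|\le(m+2)j$.

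(b) An edge with colours $a,b$ has $\lambda_t\gtrsim nd\to\infty$, so $A_n'\to\infty$. Apply (a) to the set consisting of a single vertex and a single edge. This gives $2^j/(4j)^2$ trees with $q(t)\ge(2+1/d)^{-O(j)}$. They have $\lambda_t\ge1$ if $j\le ck_0$. Now use \eqref{eq:phi}.

(c) Let $0<x'<x$. By divergence of the series, there are arbitrarily large $y$ for which at least $y^{x'}$ trees with a common root colour have limiting weight $w\ge1/y$. Let $\cA$ be this finite set. For large $n$, its weights under $K_n$ exceed $1/(2y)$. By (a) there is a constant $c'$, independent of $y$, such that $j=\lfloor\ell/\log(c'y)\rfloor$ gives $y^{x'j}/O(j^2)$ trees with $\lambda_t\ge1$. Let $n\to\infty$, then $y\to\infty$, and then $x'\uparrow x$.
\end{proof}

\subsection{Automorphisms at bounded average degree}
A \emph{branch} at a vertex $v$ of a connected graph $G$ is a component of $G-v$ that is a finite tree joined to $v$ by exactly one edge. We root it at the neighbour of $v$. Put
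\[
\sigma(v)=\prod_\tau(\text{number of branches at $v$ of type }\tau)!\,.
\]
We bound $\sigma$ by local quantities. Let $R\ge1$, and suppose the ball of radius $R+1$ about $v$ induces a tree. Classify the branches at $v$ of this ball by isomorphism type. Let $\sigma^+(v)$ be the product of the factorials of the class sizes. Let $\sigma^-(v)$ be the same product over the types of height less than $R$; these are branches of $G$ itself. If the ball is not a tree, put $\sigma^+(v)=\deg(v)!$ and $\sigma^-(v)=1$. In both cases $\sigma^-\le\sigma\le\sigma^+$.

\begin{lemma}\label{lem:aut}
For finite connected $G$, the quantity $\Delta(G)=\log|\Aut G|-\sum_v\log\sigma(v)$ satisfies
\[
0\le\Delta(G)\le\log|G|+\sum_v\log\frac{\sigma^+(v)}{\sigma^-(v)} .
\]
If $G$ is a tree, then $\Delta(G)\le\log|G|$.
\end{lemma}

\begin{proof}
The number of automorphisms of a rooted tree is the product, over its vertices, of the factorials of the multiplicities of the subtrees at their children. If $G$ has a cycle, apply this to the trees hanging from its 2-core. If $G$ is a tree, root it at a centroid. At any other vertex, the branch containing the centroid has at least $|G|/2$ vertices, so it is the only one of its type. In both cases we obtain a subgroup of $\Aut G$ of order $\prod_v\sigma(v)$.

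For the upper bound, order the vertices $v_1,v_2,\dots$ so that each one after the first has an earlier neighbour. Let $\mathcal G_i$ be the subgroup fixing $v_1$ and every neighbour of $v_1,\dots,v_i$. Then $\mathcal G_0$ has index at most $|G|$. The group $\mathcal G_{i-1}$ fixes $v_i$ and permutes its neighbours within their classes, so $[\mathcal G_{i-1}:\mathcal G_i]\le\sigma^+(v_i)$. The last subgroup is trivial. Hence $|\Aut G|\le|G|\prod_v\sigma^+(v)$. For a tree, take $R>|G|$.
\end{proof}

\begin{proposition}\label{prop:bounded}
$H_n=A_n+O(n/\ell)$.
\end{proposition}

\begin{proof}
Take $R=\lceil4\log\ell\rceil$ and $L=\ell^2$. We estimate the mean of each sum in
\begin{equation}\label{eq:three}
\log|\Aut X|=\sum_v\log\sigma(v)+\sum_tN_t\Delta(t)+\sum_t\log N_t!\,.
\end{equation}

\emph{First sum.} Compare the balls of radius $R+1$ about a vertex $v$ of $X$ and about the root $o$ of $T$. By the computation in Lemma~\ref{lem:counts}, their probabilities of being a given tree with at most $n^{1/4}$ vertices agree up to a factor $1+O(n^{-1/2})$. The ball in $T$ has expected size $e^{O(R)}$. So the two laws are at total variation distance $O(n^{-1/5})$. In both models $\log\sigma^\pm\le\deg^2$, which has bounded second moment. By Cauchy--Schwarz,
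\[
\E\log\sigma^\pm(v)=\E\log\sigma^\pm(o)+O(n^{-1/10}).
\]
If $\sigma^+(o)\ne\sigma^-(o)$, then two children of $o$ have equal, nonzero numbers of descendants in each of the next $R$ generations. Given the past, a generation size is Poisson, and $\pi_\lambda(j)\le1/e$ for all $\lambda$ and all $j\ge1$. This event therefore has probability $O(e^{-R})$. Cauchy--Schwarz now gives
\begin{equation}\label{eq:local}
\E\log\frac{\sigma^+(v)}{\sigma^-(v)}=O(\ell^{-2}),\qquad\E\log\sigma(v)=\E\log\sigma(o)+O(\ell^{-2}).
\end{equation}

\emph{Second sum.} Call a component \emph{exceptional} unless it is a tree with at most $L$ vertices. By Lemma~\ref{lem:counts}, the expected number of exceptional components is at most $n/L+O(\sum_{k\le L}k^2Q_k)=O(n/L)$. By Lemma~\ref{lem:aut} and \eqref{eq:local}, they contribute $O(n/\ell)$. Using Lemma~\ref{lem:counts} for the others, and $\sum_{t\in\cT,|t|>L}q(t)\log|t|\le(\log L)/L$, we get
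\[
\E\sum_tN_t\Delta(t)=\sum_{t\in\cT}\lambda_t\Delta(t)+O(n/\ell).
\]

\emph{Third sum.} Since $\log N_t!\le N_t\ell$, exceptional components again contribute $O(n/\ell)$. Let $t$ be a tree with $k\le L$ vertices, and let $N$ be either $N_t$ or a Poisson variable with mean $\lambda=\lambda_t\le n$. By Jensen's inequality,
\[
\E N\,\log\E N\le\E[N\log N]\le\E N\,\log\Big(1+\frac{\E N(N-1)}{\E N}\Big).
\]
Also $0\le\log N!\le N\log N$ and $0\le\log N!-N\log N+N\le1+\log(1+N)$. With Lemma~\ref{lem:counts}, these give the two estimates
\[
\E\log N!=\lambda\log\lambda-\lambda+O(k^2\ell),\qquad\E\log N!=\lambda\log_+\lambda+O(\lambda).
\]
Thus $|\E\log N_t!-\psi(\lambda_t)|\lesssim\min(\lambda_t,\ell^5)$. For larger trees, $\psi(\lambda_t)\le\lambda_t\log(1+n)$. By \eqref{eq:split}, the third sum has mean $\sum_{\cT}\psi(\lambda_t)+O(n/\ell)$.

\emph{Collecting terms.} Finite and infinite root branches are independent, so
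\[
\E[\log\sigma(o);|T|=\infty]=\sum_a\mu(a)\rho(a)s(a).
\]
On $\{|T|<\infty\}$ use \eqref{eq:reroot}. Since $\psi(\lambda_t)=\varphi(\lambda_t)+\lambda_t(\ell-1+\log q(t))$, we obtain
\begin{align*}
\E\log|\Aut X|={}&\sum_\cT\varphi(\lambda_t)+n\sum_\cT q(t)\big[\ell-1+\log(q(t)|\Aut t|)\big]\\
&+n\sum_a\mu(a)\rho(a)s(a)+O(n/\ell).
\end{align*}
Put $\bar\rho=1-\rho$ and $\kappa_{ab}=\mu(a)K(a,b)\mu(b)$. By \eqref{eq:reroot}, the $q$-weighted number of vertices of colour $a$ is $\mu(a)\bar\rho(a)$. The $q$-weighted number of ordered adjacent pairs with colours $(a,b)$ is $\kappa_{ab}\bar\rho(a)\bar\rho(b)$. A tree has one more vertex than it has edges, so
\begin{equation}\label{eq:euler}
\sum_\cT q(t)=\sum_a\mu(a)\bar\rho(a)-\tfrac12\sum_{a,b}\kappa_{ab}\bar\rho(a)\bar\rho(b).
\end{equation}
Similarly, by \eqref{eq:q},
\[
\sum_\cT q(t)\log(q(t)|\Aut t|)=\sum_a\mu(a)\bar\rho(a)[\log\mu(a)-D(a)]+\tfrac12\sum_{a,b}\kappa_{ab}\bar\rho(a)\bar\rho(b)\log K(a,b).
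\]
Finally, \eqref{eq:lab} gives
\[
\Hl-\log n!=nH(\mu)+\frac n2\sum_{a,b}\kappa_{ab}[\ell+1-\log K(a,b)]-n\ell+n+O(\ell).
\]
Substitute these expressions in \eqref{eq:basic}. The coefficient of $n\ell$ is $\gamma$. The coefficient of $n$ is $\eta$, because
\[
\tfrac12\sum_{a,b}\kappa_{ab}\big(1+\bar\rho(a)\bar\rho(b)\big)-\sum_a\mu(a)\bar\rho(a)D(a)=\tfrac12\sum_{a,b}\kappa_{ab}\rho(a)\rho(b).\qedhere
\]
\end{proof}

\subsection{Change of measure in the subcritical case}
Below the phase transition, the error $O(n/\ell)$ can be larger than $A_n$, so we need a different argument. In this subsection we assume
\begin{equation}\label{eq:gap}
g:=1-r(K_n)\ge1/\ell .
\end{equation}
If $g<1/2$, then $d\gtrsim1$ and so $k_0\gtrsim\ell$. Together with Lemma~\ref{lem:chain}(b), this shows that in all cases
\begin{equation}\label{eq:gA}
1/g\lesssim k_0\lesssim\log A_n'.
\end{equation}

\begin{lemma}\label{lem:tail}
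There is a constant $c_0>0$ such that $\prob\{|T|\ge k\}\lesssim e^{-\zeta(k-1)}$ with $\zeta=c_0g^2\log(2+1/d)$. With probability $1-O(n^{-3})$, every component of $X$ has at most $n^{1/4}$ vertices.
\end{lemma}

\begin{proof}
Let $\delta=g^2\min\mu$ and $u=\delta(\mathrm{Id}-M)^{-1}\mathbf1\ge0$. Since $M$ is self-adjoint, $\|u\|_{L^2(\mu)}\le\delta/g$. Hence $u^2\le\delta$ pointwise, and
\[
\delta/2+Mu=u-\delta/2\le u-u^2/2\le\log(1+u).
\]
Induction on the number of generations gives $\E e^{\delta|T^a|/2}\le1+u(a)\le2$. This proves the first claim when $d$ is bounded away from $0$. For small $d$, domination by a Poisson$(\max K)$ tree gives $\prob\{|T|\ge k\}\le(e\max K)^{k-1}$, which suffices.

Except on an event of probability $O(e^{-cng^2})$, each colour $b$ occurs at most $(1+g/4)n\mu(b)$ times. Given such colours, a component is dominated by a branching process with binomial offspring. At arguments at least $1$, its offspring generating function is at most the Poisson one with mean matrix $(1+g/4)M$. This matrix has largest eigenvalue at most $1-g/2$, so the argument above applies. A component with more than $n^{1/4}$ vertices therefore exists with conditional probability $O(n\exp(-cg^2n^{1/4}))$.
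\end{proof}

\begin{proposition}\label{prop:sub}
Under \eqref{eq:gap}, $A_n\to\infty$ and $\E|I_n-A_n|=O(A_n^{4/5})$.
\end{proposition}

\begin{proof}
By \eqref{eq:Aprime} and Lemma~\ref{lem:chain}(b), $A_n\ge A_n'-O(1)\to\infty$. Let $\cC$ be the set of connected types with at most $n^{1/4}$ vertices. Let $\Q$ be the law of independent Poisson$(\lambda_t)$ variables indexed by $\cC$. Let $\tilde\prob$ be the law of $(N_t)_{t\in\cC}$ given that all components of $X$ lie in $\cC$.

There are $e^{O(n^2)}$ structures. A set of structures of probability $p$ therefore contributes at most $p\,(O(n^2)+\log(1/p))$ to $\E I_n$. Since $A_n=O(n)$, Lemma~\ref{lem:tail} shows that we may work under $\tilde\prob$.

\emph{Step 1: sums of intensities.} Let $\theta=c_1g^2$, where the constant $c_1$ is small enough that $\theta\le1/4$ and $\theta\log B\le\zeta/4$. By concavity and Lemma~\ref{lem:tail},
\[
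\sum_{t\in\cT,|t|=k}\lambda_t^{1-\theta}\le(nQ_k)^{1-\theta}B^{\theta k}\lesssim n^{1-\theta}e^{-\zeta(k-1)/2}.
\]
Put $k_1=1+4\ell/\zeta=O(\ell^3)$. By this bound and \eqref{eq:phi}, the trees with more than $k_1$ vertices contribute $o(1)$ to each of $\sum\lambda_t^{1-\theta}$, $\sum\lambda_t$ and $\sum\varphi(\lambda_t)$. In the same way, Lemma~\ref{lem:counts} gives
\begin{equation}\label{eq:cyc}
\sum_{\cC\setminus\cT}\lambda_t^{1-\theta}\lesssim\sum_{k\le n^{1/4}}n^{1-\theta}e^{-\zeta(k-1)/2}\sum_{j\ge1}\big(O(k^2)n^{\theta-1}\big)^j\lesssim\sum_kk^2e^{-\zeta(k-1)/2}\lesssim g^{-6}.
\end{equation}
This also holds with $0$ in place of $\theta$. For the trees with $2\le|t|\le k_1$, concavity and \eqref{eq:phi} give $\sum\min(1,\lambda_t)^{1-\theta}\lesssim A_n'B^{\theta k_1}$. Now $\theta k_1\le1+4c_1k_0/c_0$. By Lemma~\ref{lem:chain}(b), we can fix $c_1$ so small that
\begin{equation}\label{eq:W}
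1\le W:=\sum_{t\in\cC,\,|t|\ge2}\min(1,\lambda_t)^{1-\theta}\lesssim(A_n')^{3/2}.
\end{equation}

\emph{Step 2: the density.} Consider a structure with $n$ vertices, all of whose components lie in $\cC$. Let $E$ be its edge set and $n_a$ its number of vertices of colour $a$. Its automorphism group has order $\prod_tN_t!\,|\Aut t|^{N_t}$. So by \eqref{eq:basic} and \eqref{eq:q},
\[
\frac{d\tilde\prob}{d\Q}=(1+o(1))\frac{n!}{n^n}\exp\Big(\sum_\cC\lambda_t+\sum_an_aD(a)\Big)\prod_{uv\notin E}\big(1-p_n(X(u),X(v))\big).
\]
The logarithm of the last product is $-\frac1{2n}\sum_{a,b}n_an_bK(a,b)+O(1+|E|/n)$. By \eqref{eq:euler} and Step~1, $\sum_\cC\lambda_t=n-\frac n2\sum_a\mu(a)D(a)+O(g^{-6})$. Completing the square and using Stirling's formula,
\[
\log\frac{d\tilde\prob}{d\Q}=\frac\ell2-\frac1{2n}\sum_{a,b}K(a,b)(n_a-n\mu(a))(n_b-n\mu(b))+O\big(g^{-6}+|E|/n\big).
\]
Consequently
\begin{equation}\label{eq:density}
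\tilde\E\Big|\log\frac{d\tilde\prob}{d\Q}-\frac\ell2\Big|\lesssim g^{-6}.
\end{equation}

\emph{Step 3: removing isolated vertices.} Let $\tilde\prob'$ and $\Q'$ be the marginals on the coordinates with $|t|\ge2$. Under $\tilde\prob$ these coordinates determine the total number of isolated vertices. Under $\Q$ that number is independent of them and is Poisson with mean of order $n$. So it takes any given value with probability $O(n^{-1/2})$. The chain rule for relative entropy and \eqref{eq:density} give
\begin{equation}\label{eq:KL}
H(\tilde\prob'\|\Q')\le H(\tilde\prob\|\Q)-\tfrac12\ell+O(1)\lesssim g^{-6}.
\end{equation}

\emph{Step 4: concentration.} Put $J_t=-\log\pi_{\lambda_t}(N_t)-\varphi(\lambda_t)$, and let $J'$ be the sum of the $J_t$ over $t\in\cC$ with $|t|\ge2$. Take $y=\theta/(2\sqrt W)$. Lemma~\ref{lem:poisson} gives $\E_{\Q'}e^{y|J'|}=O(1)$. By the variational formula for relative entropy, \eqref{eq:W} and \eqref{eq:KL},
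\[
\tilde\E|J'|\le y^{-1}\big(H(\tilde\prob'\|\Q')+\log\E_{\Q'}e^{y|J'|}\big)\lesssim g^{-8}(A_n')^{3/4}.
\]
If $|t|=1$, then $\lambda_t\asymp n$, and $\E(N_t-\lambda_t)^2=O(n)$ by Lemma~\ref{lem:counts}. So $\tilde\E|J_t|=O(1)$ by \eqref{eq:stirling}. Finally,
\[
I_n=\sum_\cC\varphi(\lambda_t)+\sum_\cC J_t-\log\frac{d\tilde\prob}{d\Q}+o(1),
\]
and $\sum_\cC\varphi(\lambda_t)=\sum_\cT\varphi(\lambda_t)+O(g^{-8})$ by \eqref{eq:phi} and Step~1. With \eqref{eq:density}, this gives $\tilde\E|I_n-A_n|\lesssim g^{-8}(A_n')^{3/4}$. The claim follows from \eqref{eq:gA}.
\end{proof}

\subsection{The near-critical case}\label{sec:crit}
In this subsection $K_n\to C$, where $C$ is irreducible and $r(C)=1$. Write $\eps=\eps_n$ and $\beta=f_1f_3$. The quantities $f$, $h(a)$ and $h$ refer to $C$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\mu)$.

\begin{lemma}\label{lem:perturb}
Let $u=u_n\in[0,1)^\cX$ tend to $0$ and satisfy $-\log(1-u)=Mu+\delta$ for a vector $\delta=\delta_n$. Then there are numbers $\vartheta\asymp\|u\|$ such that
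\[
u=\vartheta(f+o(1))+O(\|\delta\|),\qquad(\tfrac12f_3+o(1))\vartheta^2-\eps\vartheta=\langle\delta,f\rangle+o(\|\delta\|).
\]
\end{lemma}

\begin{proof}
Let $f^{(n)}$ be the positive unit eigenvector of $M$ for the eigenvalue $1+\eps$. By the Perron--Frobenius theorem, $f^{(n)}\to f$ and the other eigenvalues stay away from $1$. Put $\vartheta=\langle u,f^{(n)}\rangle$, which is of order $\|u\|$ because $u\ge0$. We have
\[
(\mathrm{Id}-M)u=\delta-u^2/2+O(\vartheta^3).
\]
Projecting on the orthogonal complement of $f^{(n)}$ gives $u=\vartheta f^{(n)}+O(\vartheta^2+\|\delta\|)$. Taking the inner product with $f^{(n)}$ then gives the second relation.
\end{proof}

On $\{|T|<\infty\}$ let $Y=-\log w(T)$. For fixed $z=(z_1,z_2)\in[0,\infty)^2$ define
\[
1-u_z(a)=\E\big[e^{-(z_1|T|+z_2Y)/\ell};\,|T|<\infty\ \big|\ \text{root colour }a\big].
\]
Note that $u_0=\rho$. The tree with kernel $C$ is almost surely finite, so $u_z\to0$ by Fatou's lemma.

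\begin{lemma}\label{lem:laplace}
$-\log(1-u_z(a))=Mu_z(a)+(z_1+z_2h(a)+o(1))/\ell$.
\end{lemma}

\begin{proof}
Put $\bar z_i=z_i/\ell$ and $y_\tau=m_a(\tau)^{1+\bar z_2}e^{-\bar z_1|\tau|}$. A finite tree with root colour $a$ and root branch multiplicities $(j_\tau)$ has weight $e^{-D(a)}\prod_\tau m_a(\tau)^{j_\tau}/j_\tau!$. Hence
\[
1-u_z(a)=e^{-\bar z_1-(1+\bar z_2)D(a)}\prod_\tau\sum_{j\ge0}\frac{y_\tau^j}{(j!)^{1+\bar z_2}} .
\]
The inner sum is $e^{y_\tau}\E[(N!)^{-\bar z_2}]$, with $N$ Poisson$(y_\tau)$. Its logarithm is $y_\tau-\bar z_2\psi(y_\tau)+O(y_\tau/\ell^2)$. Next,
\begin{align*}
\sum_\tau y_\tau&=\sum_bM(a,b)^{1+\bar z_2}(1-u_z(b))\\
&=D(a)-Mu_z(a)+\bar z_2\sum_bM(a,b)\log M(a,b)+o(1/\ell).
\end{align*}
Each $y_\tau$ converges to the value of $m_a(\tau)$ for the kernel $C$, and $\sum_\tau y_\tau$ converges to the sum of these values. So the convergence holds in $\ell^1$. As $\psi$ is Lipschitz on bounded sets, $\sum_\tau\psi(y_\tau)$ converges to the value of $s(a)$ for $C$. The lemma follows.
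\end{proof}

The number $\vartheta$ that Lemma~\ref{lem:perturb} attaches to $u_z$ therefore satisfies
\begin{equation}\label{eq:quad}
(\tfrac12f_3+o(1))\vartheta^2-\eps\vartheta=\big(f_1(z_1+hz_2)+o(1)\big)/\ell .
\end{equation}

\begin{lemma}\label{lem:hpos}
For the kernel $C$ we have $w(\tau)\lesssim e^{-c|\tau|}$. Consequently $h>0$, and $\sum_\tau w(\tau)^x=\infty$ for all $0<x<1$.
\end{lemma}

\begin{proof}
Let $\hat f=f/\max f$. Fix $L\ge1$ such that $w(\tau)\le\frac12\min\hat f$ whenever $|\tau|>L$, and call these trees large. Let $\tau$ have root colour $a$ and root branch multiplicities $(j_{\tau'})$. For $1\le y\le2$,
\[
w(\tau)y^{|\tau|}=y\prod_{\tau'}\pi_{m_a(\tau')}(j_{\tau'})\,y^{j_{\tau'}|\tau'|}.
\]
Let $U_y$ be $y$ times the part of the product over the finitely many $\tau'$ that are not large. As a function of their multiplicities, $U_2$ is summable. So $U_y\to U_1$ uniformly as $y\downarrow1$. Also $\sup U_1<1$, because some one-vertex branch has positive intensity. Fix $y>1$ such that $U_y\le1$ and $U_y-U_1\le\frac12\min\hat f$, for all $a$.

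We show by induction on size that $w(\tau)y^{|\tau|}\le\hat f(a)$ for large $\tau$. If no root branch is large, the left side is at most $w(\tau)+U_y-U_1\le\hat f(a)$. Otherwise, each large root branch of colour $b$ contributes a factor at most $M(a,b)\hat f(b)\le\hat f(a)\le1$, and $U_y\le1$. This proves the first claim.

Now take $K_n\equiv C$. Since $Y\ge c|T|-O(1)$, we have $u_{(0,1)}\ge u_{(c,0)}-O(1/\ell)$. By \eqref{eq:quad} with $\eps=0$, this forces $h\ge c$. Finally, $\sum_\tau w(\tau)^x\gtrsim\E e^{c(1-x)|T|}=\infty$, because $\E|T|=\infty$ at criticality.
\end{proof}

\begin{proposition}\label{prop:crit}
If $\eps\sqrt\ell$ is bounded below, then $A_n$ is asymptotic to the right side of \eqref{eq:window}. In particular $A_n\gtrsim n/\sqrt\ell$.
\end{proposition}

\begin{proof}
By passing to subsequences, we may assume $\eps\sqrt\ell\to x\in(-\infty,\infty]$.

\emph{The terms $\gamma$ and $\eta$.} They vanish if $\eps\le0$. If $\eps>0$, Lemma~\ref{lem:perturb} with $\delta=0$ gives $\rho\sim2\eps f/f_3$. Using $\rho=1-e^{-M\rho}$, we can write
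\begin{equation}\label{eq:chi}
\gamma=\sum_a\mu(a)\chi(M\rho(a)),\qquad\chi(y)=y-(1-e^{-y})(1+y/2).
\end{equation}
The function $\chi$ is strictly increasing on $[0,\infty)$, and $\chi(y)\sim y^3/12$ at $0$. The proof of Lemma~\ref{lem:laplace} with $z=0$ shows that $s(a)$ converges to its value for $C$. For the kernel $C$ we have $\sum_a\mu(a)f(a)M(a,b)=\mu(b)f(b)$, and hence
\[
f_1h=\sum_a\mu(a)f(a)\Big[1-\log\mu(a)+s(a)-\sum_bM(a,b)\log C(a,b)\Big].
\]
Substituting the asymptotics of $\rho$ in $\gamma$ and $\eta$ now gives
\begin{equation}\label{eq:giant}
\gamma=(1+o(1))\frac{2\eps_+^3}{3f_3^2},\qquad\eta=(1+o(1))\frac{2\beta h\,\eps_+}{f_3^2}.
\end{equation}

\emph{The series as an expectation.} For $\lambda\le n$ we have $\varphi(\lambda)=\lambda\log_+(1/\lambda)+O(\min(\lambda,\ell))$. So \eqref{eq:split} and \eqref{eq:reroot} give
\[
\sum_\cT\varphi(\lambda_t)=n\,\E\Big[\frac{(-\log q(T)-\ell)_+}{|T|};|T|<\infty\Big]+O(n/\ell).
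\]
By \eqref{eq:orbit}, $0\le-\log q(T)-Y\le\log(|T|/\min\mu)$. Trees with at most $L_0$ vertices contribute at most $n^{1/4}$ to the main term. Replacing $-\log q(T)$ by $Y$ therefore changes it by $O(n(\log\ell)/\ell)$.

Fix $B'>\max(h,2\log B)$. The trees with $Y>\max(\ell,B'|T|)$ contribute to the expectation at most
\[
\sum_kB^k\sup\{ye^{-y}:y\ge\max(\ell,B'k)\}\lesssim e^{-\ell/4}\sum_kB^ke^{-B'k/2}\lesssim n^{-1/4}.
\]
Let $\nu_n$ be $\sqrt\ell$ times the law of $(|T|/\ell,Y/\ell)$ restricted to $\{|T|<\infty\}$. Put $G(v,y)=\min(B',(y-1)_+/v)$, with $0/0=0$. We have shown that
\begin{equation}\label{eq:G}
\frac{\sqrt\ell}n\sum_\cT\varphi(\lambda_t)=\int G\,d\nu_n+o(1).
\end{equation}
Note that $G(v,y)\lesssim1-e^{-v-y}$, and that
\[
\Psi_n(z):=\int(1-e^{-z_1v-z_2y})\,\nu_n(dv,dy)=\sqrt\ell\,\langle u_z-\rho,\mathbf1\rangle.
\]

\emph{The case $x=\infty$.} By \eqref{eq:quad}, $u_{(1,1)}=O(\eps)$. So \eqref{eq:G} gives $\sum_\cT\varphi(\lambda_t)=O(n\eps)=o(n\eps^3\ell)$. By \eqref{eq:giant}, $A_n\sim2n\eps^3\ell/(3f_3^2)$, as required.

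\emph{The case $x<\infty$.} Solving \eqref{eq:quad} for its positive root, and subtracting $\rho$, gives
\[
\Psi_n(z)\to\frac{f_1}{f_3}\Big(\sqrt{x^2+2\beta(z_1+hz_2)}-|x|\Big)=\int_0^\infty\big(1-e^{-(z_1+hz_2)v}\big)\,\nu(dv),
\]
where
\[
\nu(dv)=\frac{f_1}{f_3}\sqrt{\frac\beta{2\pi}}\;v^{-3/2}e^{-x^2v/(2\beta)}\,dv .
\]
The finite measure $(1-e^{-v-y})\nu_n(dv,dy)$ has Laplace transform $\Psi_n(z_1+1,z_2+1)-\Psi_n(z_1,z_2)$. By the continuity theorem, it converges weakly to $1-e^{-v-y}$ times the image of $\nu$ under $v\mapsto(v,hv)$. The function $G/(1-e^{-v-y})$, taken to be $0$ at the origin, is bounded and is continuous except at $(0,1)$. With $\xi=x/\sqrt{\beta h}$, it follows that
\[
\int G\,d\nu_n\to\int\Big(h-\frac1v\Big)_+\nu(dv)=\frac{(\beta h)^{3/2}}{f_3^2}\int_1^\infty(v^{-3/2}-v^{-5/2})\frac{e^{-\xi^2v/2}}{\sqrt{2\pi}}\,dv .
\]
For $\xi\ne0$, change variable to $|\xi|\sqrt v$ and integrate by parts. The last integral becomes
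\[
\frac23\Big[(\xi^2+2)\frac{e^{-\xi^2/2}}{\sqrt{2\pi}}-(|\xi|^3+3|\xi|)\,\prob\{Z>|\xi|\}\Big]=\frac23\,\E(Z-|\xi|)_+^3 .
\]
By continuity this holds at $\xi=0$ too. Adding \eqref{eq:giant}, we obtain
\[
\frac{\sqrt\ell}nA_n\to\frac{2(\beta h)^{3/2}}{3f_3^2}\big[\xi_+^3+3\xi_++\E(Z-|\xi|)_+^3\big]=\frac{2(\beta h)^{3/2}}{3f_3^2}\,\E(\xi+Z)_+^3 .
\]
This is the assertion.
\end{proof}

\subsection{Derivation of Theorems~\ref{thm:aep}, \ref{thm:formula} and~\ref{thm:window}}
Theorem~\ref{thm:aep}(i) is in Lemma~\ref{lem:var}, and the additive estimate of Theorem~\ref{thm:formula} is Proposition~\ref{prop:bounded}. Theorem~\ref{thm:window} follows from Lemma~\ref{lem:hpos} and Propositions~\ref{prop:bounded} and~\ref{prop:crit}.

For the remaining assertions we may pass to subsequences. So assume that $d_n$ converges in $[0,\infty]$, and that \eqref{eq:gap} holds either for all $n$ or for none. There are four cases.

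\emph{Case 1: $d_n\to\infty$.} Here $\Hl\gtrsim nd\log(n/d)\gg n\ell$, while $0\le-\log P_n(X)-I_n\le n\ell$. Hence $I_n/\Hl\to1$ in $L^1$.

\emph{Case 2: \eqref{eq:gap} holds.} Then $d$ is bounded, and Proposition~\ref{prop:sub} gives $A_n\to\infty$ and $I_n/A_n\to1$ in $L^1$.

\emph{Case 3: $K_n\to K_\infty$ with $r(K_\infty)>1$.} For small $\delta>0$ and large $n$, $K_n$ dominates the supercritical kernel $(1-\delta)K_\infty$. By \eqref{eq:chi}, which holds for every kernel, $\gamma\gtrsim1$. Since $\eta$ is bounded, $A_n\gtrsim n\ell$. Proposition~\ref{prop:bounded} and Lemma~\ref{lem:var} give $I_n/A_n\to1$ in $L^1$.

\emph{Case 4: $K_n\to K_\infty$ with $r(K_\infty)=1$, and \eqref{eq:gap} fails.} After rescaling $a_n$ we may take $K_\infty=C$. If $C$ is irreducible, then $A_n\gtrsim n/\sqrt\ell$ by Proposition~\ref{prop:crit}, and we conclude as in Case~3.

If $C$ is reducible, only Theorem~\ref{thm:aep}(ii) remains to be proved. By Lemma~\ref{lem:var} it suffices to show $H_n\gtrsim n^{3/4}$. This bound holds whenever $K_n$ tends to an \emph{irreducible} critical kernel: in Case~4 by what was just proved, and in Case~2 by Lemmas~\ref{lem:chain}(c) and~\ref{lem:hpos}. Choose an irreducible block $\cX_0$ of $C$ with eigenvalue $1$. The structure of $X$ determines the structure induced on the $n'$ vertices with colours in $\cX_0$. Given $n'$, the latter is the structure of a coloured random graph with colour law $\mu(\cdot\,|\,\cX_0)$. Along any sequence with $|n'-n\mu(\cX_0)|\le n^{2/3}$, its kernel tends to an irreducible critical one. These values of $n'$ have total probability tending to $1$. Conditioning does not increase entropy, so $H_n\gtrsim n^{3/4}$. \qed

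\subsection{Derivation of Theorem~\ref{thm:phases}}
(i) We have $\gamma>0$ by \eqref{eq:chi}. For each tree $t$, $\varphi(nq(t))/n$ tends to $0$ and is $O(q(t)\log(e/q(t)))$. By \eqref{eq:qlogq} and dominated convergence, $\sum_\cT\varphi(\lambda_t)=o(n)$. Now apply Proposition~\ref{prop:bounded} and Lemma~\ref{lem:var}.

In (ii) and (iii) we have $H_n\sim A_n$ by Proposition~\ref{prop:sub}, and \eqref{eq:Aprime} applies.

(ii) By concavity and Lemma~\ref{lem:tail}, $\sum_{|\tau|=k}w(\tau)^x\lesssim e^{-x\zeta k}B^{(1-x)k}$ for $0<x<1$. This is summable for $x$ near $1$, so $\alpha<1$. For fixed $x\in(\alpha,1)$ we have $\varphi(\lambda)\lesssim\lambda^x$. So by \eqref{eq:orbit},
\[
A_n\lesssim n^x\sum_\tau w(\tau)^x\lesssim n^x .
\]
Lemma~\ref{lem:chain}(b) gives $A_n\gtrsim n^c$, which forces $\alpha>0$. Lemma~\ref{lem:chain}(c) gives $A_n\ge n^{\alpha-o(1)}$.

(iii) Here $k_0\sim\ell/\log(1/d)\gg\log\ell$. Clearly $\Gamma\le B$, and the trees built in Lemma~\ref{lem:chain}(b) show that $\Gamma>1$. Fix a small $\delta>0$. The trees with at most $(1+\delta)k_0$ vertices contribute $O(\ell\,(\Gamma+\delta)^{(1+\delta)k_0})$ to $A_n$. Since $\varphi(\lambda)\lesssim\sqrt\lambda$, the others contribute at most a constant times
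\[
\sum_{k>(1+\delta)k_0}B^k\big(n\,(d\max C)^{k-1}\big)^{1/2}\le\sum_{k\ge1}\big(O(d^{\,\delta/4})\big)^k=o(1).
\]
Letting $\delta\downarrow0$ gives $\limsup k_0^{-1}\log A_n\le\log\Gamma$.

For the lower bound, there are arbitrarily large $m$ for which at least $(\Gamma-\delta)^m$ trees with $m$ vertices and a common root colour have positive weight. Let $\cA$ be this set. Under $K_n$ its weights are at least $c_md^m$, for some $c_m>0$. Apply Lemma~\ref{lem:chain}(a) with $j=\lfloor k_0/(m+4)\rfloor$. For large $n$, all the trees it produces have $\lambda_t\ge1$. Hence
\[
\liminf_{n\to\infty}\frac{\log A_n}{k_0}\ge\frac m{m+4}\log(\Gamma-\delta).
\]
Let $m\to\infty$ and then $\delta\downarrow0$. \qed

\end{document}
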